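# The Limiting Rate of False Feedback in the Jurca–Faltings Mechanism with Many Patient Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sanctioning reputation mechanism of Jurca and Faltings (2007), a provider may refund a failed transaction, and a complaint is costly to both parties. Those authors bound the rate of false positive reports by a constant $\gamma$. They argue that the rate can be much lower when each client is, with probability $\mu$, committed to buying and reporting honestly. Their argument treats every client in isolation.

We study the whole market, with independent client types and with the totals of positive, neutral and negative feedback published after each round. For every $\mu\in(0,1)$, two or more clients and sufficiently patient players, we construct a sequential equilibrium in which rational clients lie at a rate of nearly $(1-\mu)\gamma$ or more. It exists for every penalty larger than the price of the service. For fixed penalties above an explicit threshold, we then find the exact limit of the worst equilibrium rate as the market grows and the discount factor tends to one. This limit equals $\gamma$ itself up to a critical prior, which is 88% in the running example of Jurca and Faltings.

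## 1. Introduction

A reputation mechanism deters cheating only if cheated clients complain. Jurca and Faltings (2007) proposed a mechanism for clients who return to the same provider. The provider may admit a failure and refund the price. If he delivers the service and the client complains, both are penalized.

They give two bounds on how often bad service is reported as good. The first, $\gamma$, holds because a client who is cheated too often will leave. The second rests on reputation. If some clients are committed to honesty, a rational client can imitate them until the provider stops cheating her. This bound vanishes when the penalty for a complaint is large. Both are derived for a single client, on the grounds that the provider's relationships can be strategically isolated (their Section 4.2).

However, a reputation mechanism publishes feedback, and publication connects these relationships. We show that the second bound fails in the connected market, and we determine what replaces it.

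The idea is as follows. Rational clients identify themselves at the start, and then tolerate a quota of bad service. To keep them from posing as honest, the provider must also treat honest clients badly. Cheating them would draw complaints. But he can *stall* them, by making no effort and refunding the price, and the mechanism records this as neutral feedback. Stalling costs him sales. He does it because otherwise the rational clients leave. Each of them is willing to leave, since she expects no effort once the arrangement has broken down. Anonymous totals give the clients enough information to enforce this.

As a first result, we bound the rate of false reports in every Nash equilibrium, provided the penalty exceeds a modest threshold. As a second, we construct sequential equilibria for patient players that attain this bound in the limit of a large market. The construction already gives a positive rate with two clients. No complaint is ever filed, so raising the penalty has no effect on it. Finally, for priors below an explicit level, we show that this outcome is asymptotically the provider's best, and that passing to Pareto-superior equilibria does not reduce the limiting rate.

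Section 2 reviews related work and Section 3 describes the market. Section 4 proves the upper bound, Section 5 constructs the equilibria, and Section 6 combines the two. Section 7 discusses limitations and Section 8 concludes.

## 2. Related Work

Dellarocas (2005) analyzes sanctioning mechanisms under the assumption that feedback is honest. Miller, Resnick, and Zeckhauser (2005) pay for honest reports when quality is exogenous, and Witkowski (2010) extends such payments to sellers who may be committed to cooperation. These payment results establish that a truthful equilibrium exists. Our question, like that of Jurca and Faltings (2007), concerns the worst equilibrium.

The reputation argument of Jurca and Faltings builds on Fudenberg and Levine (1989) and Schmidt (1993). Between two equally patient players, reputation can fail when the commitment type is sufficiently unlikely (Cripps & Thomas, 1997). It succeeds in games of strictly conflicting interests (Cripps, Dekel, & Pesendorfer, 2005) and in a class of perfect-information stage games (Atakan & Ekmekci, 2012). The failure shown here comes from third parties, and occurs at every prior in $(0,1)$.

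Fudenberg and Kreps (1987) and Kuvalekar and Sanktjohanser (2026) study a central player who faces several opponents. There the relationships are linked by beliefs about the central player's type. Our provider has no private type, and the types of the clients are independent.

Several of our tools are borrowed. The upper bound combines feasibility, individual rationality and a no-imitation constraint, as Hart (1985) and Shalev (1994) do for undiscounted two-player games. Using the surplus of one relationship to enforce conduct in another is the idea of Bernheim and Whinston (1990); see also Levin (2002). Quotas over long blocks follow Radner (1985) and Jackson and Sonnenschein (2007). Sending messages through actions is standard under private monitoring (Hörner & Olszewski, 2006). To our knowledge, the use of revealed clients to block the reputations of other clients in this mechanism, and the resulting exact limit, are new.

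## 3. The Setting

A transaction follows Jurca and Faltings (2007). The client (she) either stays out and obtains $v_0=u-p(1+\rho)$, or enters and pays $p$. The provider (he) then chooses whether to exert effort at cost $c>0$. Effort produces high quality with probability $\alpha\in(0,1)$. In all other cases the quality is low. High quality is worth $u$ to the client, and low quality is worth $0$.

Having seen the quality, the provider delivers or refunds. A refund is recorded as neutral feedback. After a delivery the client sees the quality and files a positive or a negative report. A negative report costs her $\varepsilon>0$ and costs the provider $\bar\varepsilon$.

The provider *cooperates* if he exerts effort, delivers high quality and refunds low quality. With positive reports, this gives the client $v=\alpha(u-p)$ and the provider $w=\alpha p-c$. We write $\Delta=v-v_0$ and assume throughout that
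$$w>0,\qquad 0\le v_0<v,\qquad \bar\varepsilon>p .$$
The upper bound will also require
$$\bar\varepsilon\ \ge\ p+(p+\varepsilon)\,w/v. \tag{1}$$

There are $n$ clients, who take one turn each, in a fixed order, in every round $t=0,1,\dots$. Each is independently *honest* with probability $\mu\in(0,1)$, and *rational* otherwise. The honest type is the commitment type of Jurca and Faltings: she always enters and reports the true quality. Since $\bar\varepsilon>p$, the provider earns at most $w$ in expectation from a transaction with her.

The provider observes everything except the types. A client observes her own type and her own transactions. At the end of each round, the mechanism publishes that round's totals of positive, neutral and negative feedback. There is no other communication and no public randomization.

All players weight round $t$ by $(1-\delta)\delta^t$. The *frequency* of an event is the sum of its probabilities over the rounds, with these weights. As in the bound of Jurca and Faltings, a *false report* is a positive report on low quality. The *false-report rate* $\Gamma$ is the frequency of a client's false reports, conditional on her being rational, averaged over the clients. The rate over clients of both types is $(1-\mu)\Gamma$.

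Constants in $O(\cdot)$ depend only on $u,p,c,\alpha,\rho$ and $\mu$. In particular, they do not depend on $n,\delta,\varepsilon$ or $\bar\varepsilon$.

### 3.1 Example

The pizza delivery example of Jurca and Faltings has $p=1$, $u=2$, $c=0.8$, $\alpha=0.99$, $\rho=0.2$, $\varepsilon=0.01$ and $\bar\varepsilon=2.5$. Thus $v=0.99$, $v_0=0.8$ and $w=\Delta=0.19$. Condition (1) holds for every $\bar\varepsilon\ge1.2$.

## 4. An Upper Bound on False Reports

Define
$$\varphi(x)=\min\Big\{\frac xp,\ \frac{x+u-p-v}{u}\Big\},\qquad g(f)=\frac w\alpha\min\{\alpha,1-f\}+pf,\qquad \psi=g\circ\varphi .$$
All three functions are concave, increasing and Lipschitz. The slope of $g$ is at least $c/\alpha$, and the slope of $\psi$ is at least $\beta=c/(\alpha u)$. On $[0,\Delta]$ we have $w\le\psi\le p$. The bound in Proposition 3 of Jurca and Faltings is $\gamma=\varphi(\Delta)$.

A client whose payoff is $v-x$ files false reports with frequency at most $\varphi(x)$, and is worth at most $\psi(x)$ to the provider, as we now show.

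**Proposition 1.** *Fix any strategy profile, and condition on the type of one client. Let $U$ be her payoff, $W$ the provider's payoff from her transactions, and $f$ the frequency of her false reports. Then $U\le v$, $f\le\varphi(v-U)$ and $W\le g(f)$. If she is honest and (1) holds, then $W\le wU/v$.*

*Proof.* Let $o,h,\ell$ be the frequencies with which she stays out, receives high quality and receives low quality. Effort has frequency at least $h/\alpha$, so $h\le\alpha(1-o)$. Also $f\le\ell$ and $h\le1-o-f$. The payoffs satisfy
$$U\le v_0o+(u-p)h-pf,\qquad W\le\frac w\alpha h+pf-(\bar\varepsilon-p)(\ell-f).$$
The two bounds on $h$ give $U\le v-pf$, $U\le u-p-uf$ and $W\le g(f)$. These are the first three claims.

For an honest client, $o=f=0$ and $U=(u-p)h-(p+\varepsilon)\ell$. Since $w/\alpha=(w/v)(u-p)$, condition (1) gives $W\le wU/v$. $\square$

Under (1), lowering an honest client's payoff by $x$ therefore costs the provider at least $wx/v$. Stalling achieves exactly this cost. Suppose a fraction $y<1$ of the clients is rational, and each is worth $\psi(x)$ to him. Spending all of this on stalling, he can impose on each remaining client the loss
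$$B(x,y)=\min\Big\{\Delta,\ \frac vw\,\psi(x)\,\frac{y}{1-y}\Big\}.$$
We cap the loss at $\Delta$ because an imitator can leave.

The number $K$ of rational clients among $n-1$ others is binomial with parameters $n-1$ and $1-\mu$. Put
$$A_n(x)=\mathbb E\,B(x,K/n),\qquad A_\infty(x)=B(x,1-\mu).$$

**Proposition 2.** *For $2\le n\le\infty$, the map $A_n$ has a unique fixed point $x_n$ in $[0,\Delta]$. It satisfies $x_n\ge(1-\mu)\Delta$ and $|x_n-x_\infty|=O(n^{-1/2})$. For every other $x\in[0,\Delta]$,*
$$\frac{A_n(x)-x}{x_n-x}\ \ge\ 1-\mu. \tag{2}$$

The proof is in Appendix A.

**Theorem 1.** *If (1) holds, then for all $n$ and $\delta$, every Nash equilibrium satisfies*
$$\Gamma\le\varphi(x_\infty)+O\big((1-\delta)\bar\varepsilon\big).$$

*Proof.* Write $v-x$ for the average, over the clients, of the payoff of the rational type. She can stay out, so $x\in[0,\Delta]$. Proposition 1 and concavity give $\Gamma\le\varphi(x)$.

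Types are independent, so a rational client can obtain the payoff of her honest type by imitation. The honest types therefore average at most $v-x$. By Proposition 1 and concavity, the provider's payoff per client, $V$, satisfies
$$V\le\mu w\Big(1-\frac xv\Big)+(1-\mu)g(\Gamma)\le\Pi(x),\qquad\text{where }\ \Pi(x)=\mu w\Big(1-\frac xv\Big)+(1-\mu)\psi(x). \tag{3}$$

The provider could cooperate with each client until she first departs from the honest strategy, and stall her afterwards. This earns $w$ from an honest client. From a rational client it earns a nonnegative expected amount, less at most one penalty. Hence $V\ge\mu w-(1-\mu)(1-\delta)\bar\varepsilon$.

Combining this with (3) gives
$$x\le\frac vw\cdot\frac{1-\mu}{\mu}\big(\psi(x)+(1-\delta)\bar\varepsilon\big).$$
As $x\le\Delta$, we get $x\le A_\infty(x)+O((1-\delta)\bar\varepsilon)$. By (2), $x\le x_\infty+O((1-\delta)\bar\varepsilon)$, and the theorem follows. $\square$

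## 5. Equilibria That Link the Clients

We now build sequential equilibria (Kreps & Wilson, 1982), so that all threats are credible. Clients do not see each other's transactions, so some care is needed off the equilibrium path. We first reduce the task to three payoff comparisons.

### 5.1 Scripts

A client who stays out in round 0 is a *member*, and the others are *outsiders*. The number $k$ of members can be read from the totals of round 0. The *outcome* of a transaction is a refund, a low-quality delivery or a high-quality delivery.

A *script* has three parts:

- A pure strategy for each rational client, which stays out in round 0 and always reports positively.
- *Rules* that restrict outcomes, as a function of earlier entries and outcomes. They always permit a refund and never permit low quality for an outsider.
- A pure strategy for the provider that is optimal in the *auxiliary problem*. In this problem he must obey the rules, and rational clients keep to the above strategies whatever happens.

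A sequence of observations is *off the script* if it has probability zero when the script is played. A client's *view* consists of her own moves and outcomes and the published totals. She is *exposed* once she has departed from the honest strategy. She is *alarmed* if she is exposed and her view is off the script. Both states are permanent, and the provider knows when they hold.

The *trigger strategy* of a rational client follows the script until she is alarmed. From then on she stays out, and reports positively if she is ever asked.

**Proposition 3.** *Suppose a script satisfies the following conditions.*

- **(P)** *Whenever a delivery or refund would take the sequence of entries and outcomes off the script for the first time, the most the provider can earn from that decision onward, against trigger strategies, is no more than he can earn in the auxiliary problem by refunding.*
- **(C1)** *At every entry decision on the script after round 0, a member's expected continuation payoff is at least $v_0$.*
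- **(C2)** *When the others follow the script, a rational client cannot gain by playing the honest strategy up to a stopping time, possibly infinite, and staying out thereafter.*

*Then some sequential equilibrium has the same distribution of play as the script.*

*Sketch of proof.* An alarmed client behaves in the same way whatever she receives, so the provider never exerts effort for her. Leaving is then optimal for her under any beliefs. The three conditions rule out first deviations. The full proof is in Appendix B. $\square$

### 5.2 Two Pizza Clients

Take the numbers of Section 3.1, with $n=2$, $\mu=0.7$ and the discount factor $\delta=0.95$ used by Jurca and Faltings. Their Theorem 1 bounds the number of bad deliveries to a client who behaves honestly by
$$k_P=\lfloor\ln0.7/\ln0.6316\ldots\rfloor=0 .$$
Their argument then lets a rational client secure $v$ by imitation, which leaves no room for false reports.

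Consider the following script. Members enter in every round after round 0. The provider cooperates, with two exceptions:

- In rounds $25,50,75,\dots$ he exerts no effort for members and delivers low quality to them.
- If $k=1$, he stalls the outsider in rounds $1,6,11,\dots$.

The rules forbid all other low-quality deliveries, and any delivery to the outsider when she is to be stalled. His strategy is optimal in the auxiliary problem, transaction by transaction.

For (P), use unnormalized payoffs, measured against a benchmark of $w$ from every later transaction with an outsider.

- If $k=0$, the only outcome off the script earns $p-\bar\varepsilon<0$.
- If $k=1$, the member can read the outsider's feedback from the totals. She is alarmed by the end of the round, so leaving the script earns at most $2p=2$. Refunding in the auxiliary problem earns at least $\delta w/(1-\delta)-w/(1-\delta^5)>2.7$.
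- If $k=2$, one member is alarmed at once, and her absence alarms the other in the next round. Leaving the script earns at most $3p=3$, against at least $2\delta w/(1-\delta)>7$.

For (C1), a member's continuation payoff is at least $v-(v+p)(1-\delta)/(1-\delta^{25})>0.85>v_0$.

For (C2), the false-report rate is $\Gamma=(1-\delta)\delta^{25}/(1-\delta^{25})\approx0.0192$. Relative to $v$, a member loses $(1-\delta)\Delta+(v+p)\Gamma<0.048$. An imitator faces a member with probability $0.3$. In that case each block of five rounds begins with a refund. Since $-v_0+4\Delta<0$, no initial part of a block beats the outside option. So she loses at least $0.3\,\delta\Delta>0.054$.

By Proposition 3, there is a sequential equilibrium in which every 25th pizza sent to a rational client is cold and is rated positively. The same holds for every $\bar\varepsilon>1$.

### 5.3 The General Construction

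Two more ingredients are needed to reach the bound of Theorem 1. The provider must cheat efficiently, using accidental failures before deliberate ones, and a quota achieves this. The members must also be able to tell from anonymous totals whether an outsider was served. For this they count their own deliveries and announce the counts, in binary, by staying out.

**Theorem 2.** *Let $\eta=(1-\delta)^{1/3}$. There is a $\delta_0<1$, depending only on $u,p,c,\alpha,\rho,\mu$, with the following property. For all $\delta\in[\delta_0,1)$, $n\ge2$, $\varepsilon>0$ and $\bar\varepsilon>p$, there is a sequential equilibrium in which no negative report is filed and*
$$\Gamma\ \ge\ \varphi(x_n)-O(\eta)\ \ge\ (1-\mu)\gamma-O(\eta).$$
*It gives the provider at least $\mu w(1-\Delta/v)+(1-\mu)\psi(x_n)-O(\eta)$ per client.*

*Proof.* The second inequality holds because $x_n\ge(1-\mu)\Delta$ and $\varphi$ is concave with $\varphi(0)=0$.

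Set $m=\lceil\eta^{-2}\rceil$, $b=\lceil\log_2(m+1)\rceil$ and $M=m+b$. Then $m^{-1/2}$, $b/m$ and $M(1-\delta)$ are all $O(\eta)$. For constants $C_1,C_2$ chosen below, put
$$x=x_n-C_2\eta,\qquad f=\varphi(x),\qquad s_k=\min\Big\{\frac\Delta v,\ \frac{k\,(\psi(x)-C_1\eta)}{(n-k)\,w}\Big\}\quad(0\le k<n),$$
and $s_n=0$. We take $\delta_0$ large enough that $C_1\eta<w$ and $C_2\eta<(1-\mu)\Delta$. Then $x>0$ and $s_k\in[0,1]$.

*The script.* After round 0, time is divided into cycles of $m$ *trading rounds* followed by $b$ *audit rounds*. The first $\lfloor ms_k\rfloor$ trading rounds are *stalling rounds*.

Members enter in every trading round and always report positively. Let $d_i\le m$ be the number of deliveries that member $i$ receives in the stalling rounds of the current cycle. In audit round $a\in\{0,\dots,b-1\}$, she stays out exactly when the binary digit of $d_i$ with weight $2^a$ is 1.

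There are two rules:

- An outsider never receives low quality, and receives no delivery in a stalling round.
- A member receives low quality at most $\lfloor fm\rfloor$ times per cycle.

The auxiliary problem separates over clients and cycles. The provider stalls outsiders in stalling rounds and otherwise cooperates with them. With a member he uses an optimal pure policy for the finite problem of one cycle. We choose this policy to depend only on $k$ and on her entries and outcomes in that cycle.

In Steps 1–3, the implied constants do not depend on $C_1$ or $C_2$.

*Step 1: payoffs from a member.* Let $h=\min\{\alpha,1-f\}$. The definition of $\varphi$ gives
$$(u-p)h-pf=v-x,\qquad \frac w\alpha h+pf=g(f)=\psi(x).$$
One admissible policy exerts effort only in the first $\lfloor mh/\alpha\rfloor$ rounds of the cycle. It delivers all high quality, and delivers low quality while the quota lasts. The number of successes has mean $mh+O(1)$ and standard deviation $O(\sqrt m)$. Since $1-h\ge f$, the expected number of low-quality deliveries is at least $fm-O(\sqrt m)$. The undiscounted expected profit is thus at least $m\,g(f)-O(\sqrt m)$.

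Weights within a cycle differ by a factor $1-O(\eta)$. So the optimal policy also has undiscounted expected profit $P\ge g(f)-O(\eta)$ per round. Let $h'$ and $f'$ be its expected numbers of high- and low-quality deliveries per round. As in Proposition 1,
$$P\le\frac w\alpha h'+pf'\le g(f'),\qquad\text{and}\qquad f'\le f .$$
It follows that $h'\ge h-O(\eta)$. Since $g$ has slope at least $c/\alpha$, also $f'\ge f-O(\eta)$.

Round 0, or the remainder of a cycle, has weight $O(\eta)$. Hence, for every $k\ge1$ and from any point of the auxiliary problem onward, optimal play has three properties:

- A member's payoff is at least $v-x-O(\eta)$.
- Her false reports have frequency at least $f-O(\eta)$.
- The provider earns at least $\psi(x)-O(\eta)$ from her.

*Step 2: detection.* Suppose $k\ge1$ and the members use trigger strategies. We claim that after the first outcome off the script, each member enters at most $M+1$ more times. There are three cases.

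If the outcome concerns a member, she is alarmed at once. Indeed, the provider's policy toward her depends only on what she has seen.

If an outsider receives low quality, she complains. All members are then alarmed at the end of the round. This is the only case that can arise in round 0.

Otherwise, an outsider receives high quality in a stalling round. Let $N_a$ be the number of absences in audit round $a$ of that cycle. Let $D$ be the total number of deliveries in its stalling rounds. Both can be read from the published totals, and on the script
$$D=\sum_a2^aN_a. \tag{4}$$
Suppose no member is alarmed at the end of the cycle. Then all have announced their counts correctly, so $\sum_a2^aN_a=\sum_id_i<D$. This violates (4) and alarms them all, a contradiction.

In every case, some member is alarmed by the end of the cycle (or of round 0). She is absent in the next round, where the script has no absences, and this alarms all members. The claim follows.

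*Step 3: condition (P).* Condition on $k$, and measure normalized payoffs against a benchmark of $w$ from every later transaction with an outsider. If $k=0$, nobody is stalled. The only outcome off the script then earns $p-\bar\varepsilon<0$, so (P) holds.

Let $k\ge1$. By Step 2, leaving the script earns at most
$$(1-\delta)\,p\,\big(1+k(M+1)\big)=k\,O(\eta).$$
From any point onward, the stalling rounds have total weight at most
$$(1-\delta)\,ms_k\Big(1+\frac1{1-\delta^M}\Big)\le s_k\big(1+O(\eta)\big).$$
By Step 1 and the definition of $s_k$, refunding in the auxiliary problem earns at least
$$k\big(\psi(x)-O(\eta)\big)-(n-k)\,w\,s_k\big(1+O(\eta)\big)\ \ge\ k\big(C_1\eta-O(\eta)\big).$$
We fix $C_1$ large enough that (P) holds. From here on, implied constants may depend on $C_1$.

*Step 4: conditions (C1) and (C2).* An imitator is an outsider who faces $K$ members. Postponing her exit to the end of a cycle changes her payoff by $O(\eta)$. Given $K$ and the past, a full cycle gives her at most $v(1-s_K)+O(\eta)$ per round. Staying out gives $v_0\le v(1-s_K)$. Since $\psi\ge w$,
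$$vs_k\ge(1-C_1\eta/w)\,B(x,k/n).$$
Her payoff is therefore at most $v-A_n(x)+O(\eta)$.

A member obtains at least $v-x-O(\eta)$, both initially and at every later point. By (2), $A_n(x)-x\ge(1-\mu)C_2\eta$. Also $\Delta-x\ge C_2\eta$. None of the error terms depends on $C_2$, so (C1) and (C2) hold when $C_2$ is large enough.

Proposition 3 now gives the equilibrium. Step 1 gives the bound on $\Gamma$ and on the profit from a member. Since $s_k\le\Delta/v$, the profit from an outsider is at least $w(1-\Delta/v)-O(\eta)$. $\square$

## 6. The Worst Case in a Large Market

The two bounds meet. Define
$$\mu_c=\frac{v\,\psi(\Delta)}{v\,\psi(\Delta)+w\Delta},\qquad \mu_P=\frac{\beta v}{\beta v+w}.$$

**Theorem 3.** *Fix $\varepsilon$ and $\bar\varepsilon$ satisfying (1). Let $\delta\to1$ and $n\to\infty$, at any relative speed.*

*(a) The supremum of $\Gamma$ over sequential equilibria converges to $\varphi(x_\infty)$, as does the supremum over Nash equilibria. The limit equals $\gamma$ if and only if $\mu\le\mu_c$. For $\mu>\mu_c$, the number $x_\infty$ is the unique solution in $[0,\Delta]$ of*
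$$\mu\,w\,x=(1-\mu)\,v\,\psi(x).$$

*(b) Let $\mu<\mu_P$. The equilibria of Theorem 2 give the provider, up to $o(1)$ per client, the most he can obtain in any Nash equilibrium. Any Nash equilibria that give him at least as much have $\Gamma\to\gamma$.*

*Proof.* The convergence in (a) follows from Theorems 1 and 2 and Proposition 2. The limit is $\gamma$ exactly when $A_\infty(\Delta)=\Delta$, which is the condition $\mu\le\mu_c$. Otherwise $x_\infty<\Delta$, and the fixed-point equation takes the stated form.

For (b), $\mu<\mu_P$ means that $(1-\mu)\beta>\mu w/v$. So the slope of $\Pi$ is bounded below by a positive constant. Since $\psi(\Delta)\ge\beta\Delta$, we have $\mu_P\le\mu_c$, and hence $x_\infty=\Delta$.

Theorem 2 therefore gives the provider at least $\Pi(\Delta)-o(1)$, while (3) bounds every equilibrium payoff by $\Pi(\Delta)$. If a sequence of equilibria has $V\ge\Pi(\Delta)-o(1)$, then (3) forces $x\to\Delta$. It then forces $g(\Gamma)\to\psi(\Delta)=g(\gamma)$. As $g$ is strictly increasing, $\Gamma\to\gamma$. $\square$

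Jurca and Faltings restrict attention to Pareto-optimal equilibria, and consider a provider who can influence which one is played. Under the hypotheses of (b), neither Pareto improvements on our equilibria nor selection by the provider lowers the limiting rate.

In the pizza example, $\gamma=10\%$, $\mu_c\approx0.882$ and $\mu_P\approx0.678$. Table 1 gives the rates for several priors.

| Prior $\mu$ | 0.50 | 0.70 | 0.88 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| Two clients: lower bound $\varphi(x_2)$ | 5.25% | 3.35% | 1.64% | 1.45% | 0.95% | 0.19% |
| Large market: exact limit $\varphi(x_\infty)$ | 10% | 10% | 10% | 7.90% | 3.52% | 1.03% |

*Table 1: Worst-case false-report rate of a rational pizza client as $\delta\to1$.*

## 7. Discussion and Future Work

Our results concern the worst equilibrium, and do not rule out a cooperative one. They count false positive reports only. They also use the honest type of Jurca and Faltings, who keeps ordering however often she is refunded.

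For a fixed number of clients the bounds need not coincide. Under (1), the limit points of the worst rate as $\delta\to1$ lie between $\varphi(x_n)$ and $\varphi(x_\infty)$. These differ by $O(n^{-1/2})$, and we have not determined the exact value.

The construction points to two possible remedies. First, it relies on refunds being free. A mechanism could track each client's refunds and sanction a rate well above $1-\alpha$. Second, the audit relies on the published totals, and would not work if only complaints were published. We have not analyzed either change.

## 8. Conclusions

Once feedback totals are published, the clients of the Jurca–Faltings mechanism cannot be analyzed one at a time. With patient players, those who tolerate cheating can compel the provider to withhold service from those who do not. Two clients suffice for a positive rate of false reports at every prior in $(0,1)$, however large the penalty. In a large market with a fixed penalty satisfying (1), the worst rate tends to $\varphi(x_\infty)$. For priors up to $\mu_c$, this is the bound $\gamma$ that the outside option already provides.

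## Appendix A. Proof of Proposition 2

Each $A_n$ is continuous, concave and nondecreasing, with values in $[0,\Delta]$. Since $\psi(0)=w$ and $v\ge\Delta$, for $0\le k\le n-1$ we have
$$B(0,k/n)\ge\Delta\min\Big\{1,\frac k{n-k}\Big\}\ge\frac{\Delta k}{n-1}.$$
Taking expectations gives $A_n(0)\ge(1-\mu)\Delta$. Likewise, $A_\infty(0)=\min\{\Delta,v(1-\mu)/\mu\}\ge(1-\mu)\Delta$.

The concave function $F(x)=A_n(x)-x$ thus has $F(0)>0\ge F(\Delta)$. It has a unique zero $x_n$, and $x_n=A_n(x_n)\ge A_n(0)$. The chord of $F$ between $0$ and $x_n$ has slope $-F(0)/x_n\le-(1-\mu)$. By concavity, the chord between $x_n$ and any other point has slope at most this. That proves (2).

Finally, put $z=v\psi(x)/w$, so that $\Delta\le z\le vp/w$. The function $zy/(1-y)$ reaches $\Delta$ at some $y\le1/2$. Hence $B(x,\cdot)$ is Lipschitz with constant $4vp/w$. Since $\mathbb E|K/n-(1-\mu)|=O(n^{-1/2})$, we get $|A_n-A_\infty|=O(n^{-1/2})$ uniformly. Applying (2) at $x=x_\infty$ gives $|x_n-x_\infty|=O(n^{-1/2})$. $\square$

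## Appendix B. Proof of Proposition 3

*Step 1: the script is a best response for the provider.* Take any strategy of his against the trigger strategies. Before the first outcome off the script, nobody is alarmed and the rules are obeyed. In the auxiliary problem he can copy the strategy up to that decision, refund, and continue optimally. By (P), this earns at least as much. It earns no more than the auxiliary optimum, which is his payoff under the script.

*Step 2: completing the strategies.* Call the following information sets *fixed*:

- a rational client's entry decision in round 0, and all her information sets once she is exposed, where she plays the trigger strategy;
- the provider's information sets on the script, where he plays the script.

Call all others *free*. All choices are binary, and there are countably many information sets, each finite.

For $\theta\in(0,1/2)$, let every fixed action be played with probability $1-\theta$, and restrict the probabilities at free information sets to $[\theta,1-\theta]$. By discounting, conditional payoffs are continuous in the product topology. The Kakutani–Fan–Glicksberg theorem gives a profile in which the choice at each free information set is optimal within these limits, given all other choices.

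Let $\theta\to0$ along a subsequence on which strategies and Bayesian beliefs converge pointwise (cf. Fudenberg & Levine, 1983). The limit is a consistent assessment with the same play as the script. It has no profitable one-shot deviation at a free information set.

With perfect recall, a consistent assessment that has no profitable one-shot deviation is sequentially rational (Hendon, Jacobsen, & Sloth, 1996). This holds player by player, and discounting extends it to the infinite horizon. It remains to check the fixed information sets.

*Step 3: the provider.* A rational client enters in round 0 with probability $\theta$. In the limit, the provider therefore believes that every client who has moved and is unexposed is honest. At every information set he thus expects to face only honest clients and trigger strategies. By Step 1, he has no profitable deviation on the script. With Step 2, his strategy is sequentially rational everywhere.

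Consequently, he never exerts effort for an alarmed client. If he did, he could omit the effort, privately draw a fictitious quality, and continue as though it were real. Her behavior does not depend on what she receives. The totals and the views of the other clients would keep the same distribution, and he would save $c$.

*Step 4: the clients.* An alarmed client obtains at most $0\le v_0$ by entering, and loses $\varepsilon$ by reporting negatively. Neither move changes her continuation payoff $v_0$. So she has no profitable one-shot deviation, whatever her beliefs.

An exposed client who is not alarmed is a member on the script, and her beliefs follow Bayes' rule. Any deviation alarms her at once. A deviation at an entry decision gives her at most $v_0$ in this and every later round. A negative report costs $\varepsilon$ and is followed by $v_0$. By (C1), neither is profitable.

Finally, suppose a rational client enters in round 0. While she is unexposed, the others play as if she were honest, so she never receives low quality. She can become exposed only by staying out or by complaining about high quality. Either move alarms her, and she then stays out forever. Her payoff is thus at most that of a strategy covered by (C2), so entering is not profitable. $\square$
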